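\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\title{Eigenvector Method and the size of rank reversal\\ in group decision making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Eigenvector Method, the favourite of every decision-maker may lose when their pairwise comparison matrices are aggregated by the geometric mean. We study the supremum $R_n$ of the unanimous weight ratios that can be overturned if there are $n$ alternatives, the comparisons are arbitrary positive numbers, and each individual Perron eigenvalue is at most $n+\eps$. An asymptotic formula for $R_n$ is proved as $n\to\infty$, uniformly in $\eps\ge0$. In the range $\eps=o(n)$, it gives $R_n\sim1+\eps$ for $\eps\le\sqrt{3n}$ and $R_n\sim(\eps^2+3n)^2/(12n\eps)$ beyond this point. Under a fixed positive bound on Saaty's consistency index, $R_n$ is asymptotic to an explicit multiple of $n^2$. For fixed $n\ge4$ and $\eps\to0$, we show that $R_n=1+\frac12\sqrt{1-2/n}\,\eps+O(\eps^{3/2})$. Two decision-makers suffice to attain these asymptotics.

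\medskip
\noindent\textbf{\emph{JEL} classification number}: C44, D71

\noindent\textbf{\emph{MSC} classes}: 15B48, 90B50, 91B08
\end{abstract}

\section{Introduction}

\citet{PerezMokotoff2016} discovered that the Eigenvector Method violates group-coherence for choice: an alternative can be first for each member of a group without being first in the aggregated matrix. \citet{Csato2017} derived this failure from the right-left asymmetry of \citet{Johnson1979}, and showed that four alternatives are necessary and sufficient for it. The asymmetry is now well understood at the level of rankings. According to \citet{FurtadoJohnson2026}, the right and inverse left eigenvectors can have any two orders if $n\ge4$, even arbitrarily close to consistency. \citet{BozokiCsato2026} survey the topic.

These results leave open how convincing a unanimous victory must be in order to survive aggregation. The row geometric mean preserves unanimous preferences (see \citealp{Csato2018}), so a sufficient margin can be deduced from bounds on its distance from the eigenvector, such as those of \citet{Kulakowski2022} in terms of Koczkodaj's index. We are not aware of any sharp result on the margin.

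This paper studies the smallest safe margin $R_n(\lambda)$ when all individual Perron eigenvalues are at most $\lambda=n+\eps$. As in \citet{Csato2017}, comparisons are not confined to a bounded scale. There are three main contributions:
\begin{enumerate}
\item[(1)] $R_n(\lambda)$ is determined up to a factor $1+o(1)$ as $n\to\infty$, uniformly in $\lambda$ (Theorem~\ref{ThmMain}). Its behaviour changes at $\eps=\sqrt{3n}$, and a fixed positive bound on Saaty's consistency index allows margins of order $n^2$ to be overturned (Corollary~\ref{CorMain}).
\item[(2)] For every fixed $n\ge4$, the exact first-order term of $R_n(n+\eps)$ is found as $\eps\to0$ (Theorem~\ref{ThmLocal}).
\item[(3)] If inconsistency is unrestricted, then, already with four alternatives and two decision-makers, the unanimous winner by an arbitrarily large margin can become the last by an arbitrarily large margin (Corollary~\ref{CorLast}).
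\end{enumerate}
We also give an explicit safe margin for all $n$ and $\lambda$ (Proposition~\ref{PropExplicit}).

\section{Weights from pairwise comparison matrices}

Throughout the paper, there are $n\ge4$ alternatives.

\begin{definition}
\emph{Pairwise comparison matrix}: A positive $n\times n$ matrix $\bA=[a_{ij}]$ with $a_{ij}a_{ji}=1$ for all $i,j$.
\end{definition}

\begin{definition}
\emph{Eigenvector Method} \citep{Saaty1980}: The weights are the coordinates of the positive right eigenvector $\mathbf w(\bA)$, which belongs to the Perron eigenvalue $\lambda_{\max}(\bA)$. The \emph{consistency index} is $CI(\bA)=(\lambda_{\max}(\bA)-n)/(n-1)$.
\end{definition}

Only ratios of weights matter here, so $\mathbf w(\bA)$ is scaled as convenient. We use the following standard facts on positive matrices. The Perron vector is unique up to scaling. The Perron eigenvalue lies between the smallest and the largest row sum, and it is at least the Perron eigenvalue of any principal submatrix.

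For a positive vector $\mathbf d$, the matrix $[a_{ij}d_j/d_i]$ has the same Perron eigenvalue as $\bA$, and its weights are $w_i(\bA)/d_i$. In particular, multiplying row $i$ by $m$ and dividing column $i$ by $m$ multiplies the relative weight of $i$ by $m$. This is the invariance to \emph{row multiplication} of \citet{Csato2017}.

\begin{definition}
\emph{Level matrix}: A pairwise comparison matrix is \emph{level} if its row sums are equal, that is, if all alternatives have the same weight. The \emph{level form} of $\bA$ is $[a_{ij}w_j(\bA)/w_i(\bA)]$.
\end{definition}

Each row of the level form sums to $\lambda_{\max}(\bA)$. This normalisation is classical, and it is also the starting point of \citet{FurtadoJohnson2026}.

\begin{lemma}\label{LemBasic}
Let $\bA$ be a pairwise comparison matrix with all row sums at most $n+\eps$. Then $n\le\lambda_{\max}(\bA)\le n+\eps$,
\begin{equation}\label{eqLog}
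\sum_{i<j}(\log a_{ij})^2\le n\eps,
\end{equation}
and every set $S$ of alternatives satisfies
\begin{equation}\label{eqBlock}
\sum_{j\notin S}\sum_{i\in S}a_{ji}\le(n-|S|)(\eps+|S|).
\end{equation}
\end{lemma}

\begin{proof}
Since $a+1/a\ge2+(\log a)^2$, the entries of a pairwise comparison matrix sum to at least $n^2+\sum_{i<j}(\log a_{ij})^2$. This gives \eqref{eqLog} and, when applied to the level form, $\lambda_{\max}(\bA)\ge n$. The upper bound on the eigenvalue is the row sum bound. Finally, the rows outside $S$ have a total of at most $(n-|S|)(n+\eps)$, of which at least $(n-|S|)^2$ lies in the columns outside $S$.
\end{proof}

\section{Properties of group decisions}

\begin{definition}
\emph{Profile and aggregate}: A \emph{profile} is a list $\bA^{(1)},\dots,\bA^{(k)}$ of pairwise comparison matrices of size $n$, where $k$ is arbitrary. It is \emph{$\lambda$-admissible} if $\lambda_{\max}(\bA^{(\ell)})\le\lambda$ for all $\ell$. Its \emph{aggregate} $\bar\bA=\bA^{(1)}\oplus\dots\oplus\bA^{(k)}$ is the entrywise geometric mean \citep{AczelSaaty1983}.
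\end{definition}

We always write $\lambda=n+\eps$ with $\eps\ge0$. Thus admissibility means that $CI\le\eps/(n-1)$ for every decision-maker. Let $m\ge1$.

\begin{axiom}
\emph{Aggregation invariance with margin $m$} ($AI_{m,\lambda}$): In every $\lambda$-admissible profile, if $w_i(\bA^{(\ell)})\ge m\,w_j(\bA^{(\ell)})$ for all $\ell$, then $w_i(\bar\bA)\ge w_j(\bar\bA)$.
\end{axiom}

\begin{axiom}
\emph{Group-coherence for choice with margin $m$} ($GCC_{m,\lambda}$): In every $\lambda$-admissible profile, if $w_i(\bA^{(\ell)})\ge m\,w_j(\bA^{(\ell)})$ for all $\ell$ and all $j\ne i$, then $w_i(\bar\bA)\ge w_j(\bar\bA)$ for all $j$.
\end{axiom}

These properties weaken the corresponding axioms of \citet{Csato2017}. They protect only clear preferences of sufficiently consistent decision-makers, and a tie in the aggregate is not a violation.

\begin{definition}
\emph{Reversal threshold}: $R_n(\lambda)$ is the supremum of $\max_{i,j}w_j(\bC)/w_i(\bC)$ over the aggregates $\bC$ of all $\lambda$-admissible profiles of level matrices. The same supremum over profiles with $k=2$ is denoted by $R_n^{(2)}(\lambda)$.
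\end{definition}

The name is justified by the next result, which adapts the row multiplication argument of \citet{Csato2017}.

\begin{proposition}\label{PropEquiv}
Each of $AI_{m,\lambda}$ and $GCC_{m,\lambda}$ holds if and only if $m\ge R_n(\lambda)$. If $m<R_n^{(2)}(\lambda)$, then both fail with two decision-makers.
\end{proposition}

\begin{proof}
Take a $\lambda$-admissible profile. Let $\bC$ be the aggregate of its level forms, and let $d_i$ be the geometric mean of the numbers $w_i(\bA^{(\ell)})$. Then $c_{ij}=\bar a_{ij}d_j/d_i$, so
\begin{equation}\label{eqLevel}
\frac{w_j(\bar\bA)}{w_i(\bar\bA)}=\frac{d_j}{d_i}\cdot\frac{w_j(\bC)}{w_i(\bC)}.
\end{equation}
Hence $m\ge R_n(\lambda)$ implies $AI_{m,\lambda}$, which in turn implies $GCC_{m,\lambda}$.

Conversely, suppose that a $\lambda$-admissible profile of level matrices has $w_j(\bC)>m\,w_i(\bC)$. Apply row multiplication on $i$ by $m$ to each matrix. The eigenvalues do not change, and every decision-maker now gives $i$ exactly $m$ times the weight of any other alternative. The aggregate undergoes the same transformation, so it still ranks $j$ strictly above $i$.
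\end{proof}

By \eqref{eqLevel}, $R_n(\lambda)$ is also the worst-case factor by which a weight ratio differs between aggregating the judgements and taking the geometric mean of the individual weights.

\section{Analysis of the reversal threshold}

\subsection{Nearly consistent decision-makers}

The eigenvector and the row geometric mean agree to first order near consistency (see \citealp{GenestRivest1994,Tran2016}). The threshold is governed by the second-order term.

For a skew-symmetric matrix $\bX$, put
\[
\|\bX\|^2=\sum_{i<j}x_{ij}^2,\qquad
\phi_i(\bX)=\frac1n\sum_jx_{ij},\qquad
Q(\bX)=\frac1{2n}\sum_j\left(x_{1j}^2-x_{2j}^2\right).
\]

\begin{lemma}\label{LemQuad}
If $\bZ$ is skew-symmetric with zero row sums, then $2nQ(\bZ)\le\sqrt{1-2/n}\,\|\bZ\|^2$. Equality holds for some nonzero matrix of this kind.
\end{lemma}

\begin{proof}
For $j\ge3$, let $p_j=z_{1j}+z_{2j}$ and $s_j=z_{1j}-z_{2j}$. Then $2nQ(\bZ)=\sum_jp_js_j\le|\mathbf p||\mathbf s|$, where $|\cdot|$ is the Euclidean norm. The row sums give $p_j=\sum_{l\ge3}z_{jl}$, hence
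\[
|\mathbf p|^2=\sum_{3\le j<l}z_{jl}(p_j-p_l)\le\Big(\sum_{3\le j<l}z_{jl}^2\Big)^{1/2}\sqrt{n-2}\,|\mathbf p|.
\]
Consequently,
\[
\|\bZ\|^2\ge\frac{|\mathbf p|^2+|\mathbf s|^2}2+\frac{|\mathbf p|^2}{n-2}\ge\sqrt{\frac n{n-2}}\,|\mathbf p||\mathbf s|.
\]
For equality, choose $\mathbf p\ne\mathbf 0$ with zero sum, which is possible as $n\ge4$. Set $\mathbf s=\sqrt{n/(n-2)}\,\mathbf p$, $z_{12}=0$, and $z_{jl}=(p_j-p_l)/(n-2)$ for $j,l\ge3$.
\end{proof}

\begin{theorem}\label{ThmLocal}
For fixed $n\ge4$ and $\eps\to0$,
\[
R_n(n+\eps)=1+\frac12\sqrt{1-\frac2n}\;\eps+O(\eps^{3/2}).
\]
The same expansion holds for $R_n^{(2)}(n+\eps)$.
\end{theorem}

\begin{proof}
We first show that if $\bX$ is skew-symmetric, $\|\bX\|^2\le n\eps$, and $\phi_i(\bX)=O(\eps)$ for all $i$, then $\bA=[\exp x_{ij}]$ satisfies
\begin{align}
\log\frac{w_2(\bA)}{w_1(\bA)}&=\phi_2(\bX)-\phi_1(\bX)-Q(\bX)+O(\eps^{3/2}),\label{eqExp1}\\
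\lambda_{\max}(\bA)&=n+\|\bX\|^2/n+O(\eps^{3/2}).\label{eqExp2}
\end{align}
The row sums of $\bA$ are $n+O(\eps)$, so $\delta=\lambda_{\max}(\bA)-n=O(\eps)$. Let $\omega_i=\log w_i(\bA)$, scaled to have zero sum. The level form is $[\exp y_{ij}]$ with $y_{ij}=x_{ij}+\omega_j-\omega_i$, and $\|\bY\|^2\le n\delta$ by \eqref{eqLog}. Expanding its row sums gives
\begin{equation}\label{eqTaylor}
\phi_i(\bY)=\frac\delta n-\frac1{2n}\sum_jy_{ij}^2+O(\eps^{3/2}).
\end{equation}
Therefore $\omega_i=\phi_i(\bX)-\phi_i(\bY)=O(\eps)$ and $\bY=\bX+O(\eps)$. Taking the difference of \eqref{eqTaylor} for $i=1,2$ proves \eqref{eqExp1}, and summing it over $i$ proves \eqref{eqExp2}.

Consider a $\lambda$-admissible profile of level matrices with entrywise logarithms $\bX^{(\ell)}$, whose mean is $\bar\bX$. By \eqref{eqLog}, $\|\bX^{(\ell)}\|^2\le n\eps$, and expanding the row sums shows that $\phi_i(\bX^{(\ell)})=O(\eps)$. So \eqref{eqExp1} applies to every $\bX^{(\ell)}$, where its left-hand side is zero, and to $\bar\bX$. For the aggregate $\bC$ we get
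\[
\log\frac{w_2(\bC)}{w_1(\bC)}
=\frac1k\sum_\ell Q(\bX^{(\ell)})-Q(\bar\bX)+O(\eps^{3/2})
=\frac1k\sum_\ell Q(\bX^{(\ell)}-\bar\bX)+O(\eps^{3/2}),
\]
with constants depending only on $n$. Each $\bZ=\bX^{(\ell)}-\bar\bX$ is within $O(\eps)$ of $[z_{ij}-\phi_i(\bZ)+\phi_j(\bZ)]$, which has zero row sums. Furthermore,
\[
\frac1k\sum_\ell\|\bX^{(\ell)}-\bar\bX\|^2\le\frac1k\sum_\ell\|\bX^{(\ell)}\|^2\le n\eps.
\]
Since the labels $1$ and $2$ are arbitrary, Lemma~\ref{LemQuad} gives the upper bound.

For the lower bound, scale an extremal matrix of Lemma~\ref{LemQuad} so that $\|\bZ\|^2=n(\eps-H\eps^{3/2})$. If the constant $H$ is large enough, then $[\exp z_{ij}]$ and $[\exp(-z_{ij})]$ form a $\lambda$-admissible profile by \eqref{eqExp2}. By \eqref{eqExp1}, both matrices have
\[
\log(w_1/w_2)=Q(\bZ)+O(\eps^{3/2})=\tfrac12\sqrt{1-2/n}\,\eps+O(\eps^{3/2}).
\]
All entries of their aggregate equal one, so \eqref{eqLevel} completes the proof.
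\end{proof}

Thus pairing a matrix with its transpose, the device of \citet{Csato2017}, is optimal to first order. The remaining results use different profiles.

\subsection{Upper bounds}

By the inequality of arithmetic and geometric means, the aggregate of a $\lambda$-admissible profile of level matrices has row sums at most $\lambda$. The upper bounds use nothing else about it.

In this subsection, $\bC$ is any pairwise comparison matrix with row sums at most $\lambda$, and $\bB$ is its level form. We write
\[
\mu=\lambda_{\max}(\bC)=n+\delta,\qquad q=\mu/\lambda,
\]
where $0\le\delta\le\eps$. The alternatives are labelled so that the weights of $\bC$ are $1=w_1\ge\dots\ge w_n$. The task is to bound $\rho=1/w_n$.

\begin{proposition}\label{PropExplicit}
For all $n\ge4$ and $\eps\ge0$,
\[
R_n(n+\eps)\le(1+\eps)\left(1+\frac\eps{n-1}\right)\left(1+\frac{1+\eps}{2\sqrt{n-1}}\right)^2.
\]
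\end{proposition}

\begin{proof}
The first row gives $\sum_{j>1}c_{1j}(1-w_j)\le\eps-\delta$. Inequality \eqref{eqBlock} for $\bB$ and $S=\{1\}$ gives $\sum_{j>1}1/(c_{1j}w_j)\le(n-1)(1+\delta)$. By the Cauchy--Schwarz inequality,
\[
\sum_j\sqrt{1/w_j-1}\le\sqrt{(n-1)(\eps-\delta)(1+\delta)}\le\tfrac12(1+\eps)\sqrt{n-1}.
\]
H\"older's inequality yields
\[
(n-1)^4\le\Big(\sum_{j<n}c_{nj}w_j\Big)\Big(\sum_{j<n}c_{jn}\Big)\Big(\sum_{j<n}w_j^{-1/2}\Big)^2.
\]
The first sum is at most $(\lambda-1)/\rho$, and the second is at most $(n-1)(1+\eps)$ by \eqref{eqBlock}. As $w_j^{-1/2}\le1+\sqrt{1/w_j-1}$, the third is at most $n-1+\frac12(1+\eps)\sqrt{n-1}$. Rearranging gives the claim.
\end{proof}

The sharp asymptotics involve the functions
\begin{equation}\label{eqF}
\psi(q)=\frac{1-q^3}{(1+\sqrt q+q)^2},\qquad
F(\delta)=\lambda\,(n+\delta)\,\psi\!\left(\frac{n+\delta}\lambda\right)\frac{\eps\delta}{(n+\sqrt{\eps\delta})^2},
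\end{equation}
and
\begin{equation}\label{eqM}
M_n(\lambda)=\max_{0\le\delta\le\eps}\big\{1+\eps-\delta+F(\delta)\big\}.
\end{equation}

From now on, asymptotic notation refers to a sequence of instances with $n\to\infty$. Implied constants may depend on the sequence but not on $n$. We write $x\lesssim y$ for $x=O(y)$, $x\asymp y$ for $x\lesssim y\lesssim x$, and $x\sim y$ for $x/y\to1$. Every sequence has a subsequence in one of two regimes:
\[
\text{(I)}\quad\eps=o(n),\qquad\qquad\text{(II)}\quad\eps\gtrsim n.
\]

\begin{lemma}\label{LemM}
In regime \textup{(I)}, $F(\delta)=(1+o(1))\,\eps\delta(\eps-\delta)/(3n)$ uniformly in $\delta\in[0,\eps]$. Moreover, $M_n(\lambda)\asymp1+\eps+\eps^3/n$ and
\begin{equation}\label{eqPhase}
M_n(\lambda)\sim
\begin{cases}
1+\eps&\text{if }\eps^2\le3n,\\[1mm]
\dfrac{(\eps^2+3n)^2}{12n\eps}&\text{if }\eps^2>3n.
\end{cases}
\end{equation}
In regime \textup{(II)}, $M_n(\lambda)\sim\max F\asymp\lambda^2$, and $\delta/\eps$ is bounded away from $0$ and $1$ if $\delta$ maximises $F$.
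\end{lemma}

\begin{proof}
In regime (I), the formula for $F$ follows from $\psi(q)\sim(1-q)/3$ as $q\to1$. Hence
\[
M_n(\lambda)\sim1+\max_{0\le\delta\le\eps}(\eps-\delta)\left(1+\frac{\eps\delta}{3n}\right).
\]
The maximum is attained at $\delta=0$ if $\eps^2\le3n$, and at $\delta=(\eps^2-3n)/(2\eps)$ otherwise. This gives both claims on $M_n(\lambda)$.

In regime (II), use $(1-q)/9\le\psi(q)\le1-q$. The lower bound gives $F(\eps/2)\gtrsim\lambda^2$. The upper bound and $n+\delta\le n+\sqrt{\eps\delta}$ give $F(\delta)\le\lambda\min\{\eps-\delta,\sqrt{\eps\delta}\}$. The claims follow because $1+\eps=o(\lambda^2)$.
\end{proof}

The key observation is that an alternative cannot stand far above almost all others on its own. It must be preferred to another highly weighted alternative, which must be preferred to a further one. Reciprocity forces these three to be distinct.

\begin{lemma}\label{LemThree}
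Let $h=o(n)$ be a positive integer, $t=w_{h+1}$, and $D_i=\sum_{j>h}c_{ij}$. Assume that either
\[
\text{\textup{(a)} } q\to1\text{ and }\limsup t<1,\qquad\text{or}\qquad\text{\textup{(b)} }\liminf q>0\text{ and }t\to0.
\]
Then, for large $n$, there is a three-element set $E\subseteq\{1,\dots,h\}$ such that $w_i=1-O(1-q)$ for $i\in E$, and
\[
\sum_{i\in E}\frac{w_i}{D_i}\ge(1-o(1))\frac{1-t}{\lambda\psi(q)}.
\]
\end{lemma}

\begin{proof}
Note that $t<1$ implies $\mu=\sum_jc_{1j}w_j<\lambda$, so $q<1$.

Let $f(i)$ be the smallest $j\le h$ with $c_{ij}>1$. If there is no such $j$, then $\mu w_i\le h+\lambda t$, so $w_i\le(t+o(1))/q$. Under either assumption, it follows that $f(i)$ exists for large $n$ whenever $w_i\ge q-h/\lambda$.

Suppose that $f=f(i)$ exists. Since $c_{ij}\le1$ for $j<f$, the $i$th eigenvalue equation gives
\begin{equation}\label{eqStep}
\mu w_i\le D_it+(\lambda-D_i)w_f+h(1-w_f).
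\end{equation}
As $t\le w_f$, we obtain
\begin{equation}\label{eqStep2}
w_f\ge qw_i-h/\lambda\qquad\text{and}\qquad(\lambda-h)(1-w_f)\le\lambda-\mu w_i.
\end{equation}
Thus $e_1=1$, $e_2=f(e_1)$ and $e_3=f(e_2)$ are well defined. They are distinct because the diagonal entries equal one and $c_{e_2e_1}<1$. Let $E=\{e_1,e_2,e_3\}$, $y_l=1/w_{e_l}$, and $y_4=y_1=1$. By \eqref{eqStep2}, $w_{e_l}\ge q^2-o(1)$ and $1-w_{e_l}=O(1-q)$. So the $y_l$ are bounded, and $y_l=1+O(1-q)$.

Inequality \eqref{eqStep} also holds for $i=e_3$ with $f$ replaced by $1$, since no weight exceeds $w_1=1$. Multiplying the inequality for $e_l$ by $y_ly_{l+1}$ gives
\[
D_{e_l}y_l(1-ty_{l+1})\le\lambda y_l-\mu y_{l+1}+O(h(1-q)),\qquad l=1,2,3.
\]
Under either assumption, $1-ty_{l+1}\sim1-t$. Add the three inequalities with coefficients $1,q,q^2$. The main terms telescope, and $h=o(\lambda)$, so
\[
\sum_{l=1}^3q^{l-1}D_{e_l}y_l\le(1+o(1))\frac{\lambda(1-q^3)}{1-t}.
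\]
By the Cauchy--Schwarz inequality, the product of the left-hand side and $\sum_l1/(D_{e_l}y_l)$ is at least $(1+\sqrt q+q)^2$. This proves the lemma.
\end{proof}

\begin{proposition}\label{PropUpper}
In both regimes, $\rho\le(1+o(1))M_n(\lambda)$.
\end{proposition}

\begin{proof}
It is enough to show that every subsequence has a further subsequence along which the bound holds, so we pass to subsequences freely.

\emph{Regime} (I). Take $h=\lceil\sqrt{n(1+\eps)}\rceil$, $t=w_{h+1}$ and $\theta=((1+\eps)/h)^{1/3}$. Then $h=o(n)$ and $\theta\to0$.

We first show that almost all weights are close to $t$. Let $J=\{j:w_j<(1-\theta)t\}$. For $i\le h$ and $j\in J$, we have $\log c_{ij}-\log b_{ij}=\log(w_i/w_j)\ge\theta$, hence $(\log c_{ij})^2+(\log b_{ij})^2\ge\theta^2/2$. Applying \eqref{eqLog} to $\bC$ and $\bB$ gives $h|J|\theta^2/2\le2n\eps$, so $|J|\le4n\theta$.

Let $K=\{h+1,\dots,n-1\}\setminus J$ and $\Gamma=\sum_{j\in K}c_{jn}$. Then $|K|\sim n\sim\mu$, and
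\[
\mu w_n\ge(1-\theta)\,t\sum_{j\in K}c_{nj}\ge(1-\theta)\,t\,|K|^2/\Gamma.
\]
Therefore
\begin{equation}\label{eqRho}
\rho\le(1+o(1))\frac\Gamma{nt}.
\end{equation}
By \eqref{eqBlock}, $\Gamma\le n(1+\eps)$, which settles the case $t\to1$.

Assume now that $\limsup t<1$. Take $E$ from Lemma~\ref{LemThree}(a), and define
\[
p=\frac1{nt}\sum_{j\in K}\sum_{i\in E}c_{ji}.
\]
Since $\sum_{j\in K}c_{ji}\ge|K|^2/D_i$ and $\lambda\psi(q)\sim(\eps-\delta)/3$, the lemma gives
\begin{equation}\label{eqp1}
\frac{1-t}t\le(1+o(1))\frac{p(\eps-\delta)}{3n}.
\end{equation}
For $i\in E$ and $j\in K$, we have $b_{ji}=c_{ji}w_i/w_j\ge(1-o(1))c_{ji}/t$. So \eqref{eqBlock} for $\bB$ and $S=E$ gives
\begin{equation}\label{eqp2}
p\le(1+o(1))(\delta+3).
\end{equation}
Together, \eqref{eqp1} and \eqref{eqp2} force $\eps\to\infty$. Hence $p'=\min\{p,\delta\}$ satisfies $p=p'+o(\eps)$ and $\eps-\delta\le\eps-p'$.

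Finally, \eqref{eqBlock} for $\bC$ and $S=E\cup\{n\}$ gives $\Gamma+ntp\le n(\eps+4)$. With \eqref{eqp1}, this yields
\[
\frac\Gamma{nt}\le\frac{\eps+4}t-p\le\eps-p'+\frac{\eps p'(\eps-p')}{3n}+o\!\left(\eps+\frac{\eps^3}n\right).
\]
As $0\le p'\le\eps$, the right-hand side is at most $(1+o(1))M_n(\lambda)$ by Lemma~\ref{LemM}. Now apply \eqref{eqRho}.

\emph{Regime} (II). We may assume that $\rho\ge M_n(\lambda)$, so $\rho\gtrsim\lambda^2$. Take $h=\lceil\sqrt n\rceil$ and $t=w_{h+1}$. Every entry of $\bC$ is at least $1/\lambda$, hence $\mu w_n\ge(1+ht)/\lambda$. Thus $1+ht\le\mu\lambda/\rho=O(q)$, which shows that $q$ is bounded away from zero and $t\to0$. Take $E$ from Lemma~\ref{LemThree}(b).

Let $K=\{h+1,\dots,n-1\}$. For $i\in E$, put
\[
S_i=\sum_{j\in K}c_{ij},\qquad U_i=\sum_{j\in K}b_{ji},\qquad W=\sum_{j\in K}c_{nj}w_j,\qquad\Gamma=\sum_{j\in K}c_{jn}.
\]
For each $j$, the product of the four summands is $w_i$. H\"older's inequality therefore gives $S_iU_iW\Gamma\ge|K|^4w_i$. By \eqref{eqBlock}, $\sum_{i\in E}U_i\le n(\delta+3)$ and $\Gamma\le n(\eps+1)$. Hence
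\[
W\ge\tilde\kappa^2\sum_{i\in E}\frac{w_i}{S_i},\qquad\text{where }\tilde\kappa=\frac{|K|^2}{n\sqrt{(\eps+1)(\delta+3)}}.
\]
Since $D_i=S_i+c_{in}$, the last eigenvalue equation and the Cauchy--Schwarz inequality give
\[
\frac\mu\rho\ge W+\sum_{i\in E}\frac{w_i}{c_{in}}\ge\sum_{i\in E}w_i\left(\frac{\tilde\kappa^2}{S_i}+\frac1{c_{in}}\right)\ge(1+\tilde\kappa)^2\sum_{i\in E}\frac{w_i}{D_i}.
\]
By Lemma~\ref{LemThree}, $\rho\le(1+o(1))\lambda\mu\psi(q)/(1+\tilde\kappa)^2$.

If $\delta$ were bounded along a subsequence, we would have $\lambda=\mu/q=O(n)$ and $\tilde\kappa^2\gtrsim n$. Then $\rho=O(n)$, contrary to $\rho\gtrsim\lambda^2$. So $\delta\to\infty$ and $\tilde\kappa\sim n/\sqrt{\eps\delta}$, which gives $\rho\le(1+o(1))F(\delta)$.
\end{proof}

\subsection{Reversals with two decision-makers}

In the example of \citet{PerezMokotoff2016}, the two individual weight vectors differ by an exchange of two alternatives. Our decision-makers also differ by such an exchange, and they disagree only within a $3\times3$ block.

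\begin{lemma}\label{LemTwin}
Let $r,s\ge2$ and $\xi=\sqrt{(rs-1)/(r^2-1)}$. There are two $3\times3$ pairwise comparison matrices, both with row sums $1+s$, $1+r$, $1+r$, whose aggregate is
\[
\begin{bmatrix}1&\xi&\xi\\1/\xi&1&1\\1/\xi&1&1\end{bmatrix}.
\]
\end{lemma}

\begin{proof}
We have $(s^2-4\xi^2)(r^2-1)=(rs-2)^2-s^2\ge0$. So there are $x,y>0$ with $x+y=s$ and $xy=\xi^2$. The numbers $r-1/x$ and $r-1/y$ have product $r^2-(rs-1)/\xi^2=1$ and sum $(r^2s-2r+s)/(rs-1)>0$, so they are positive. Define the first matrix by $a_{12}=x$, $a_{13}=y$ and $a_{23}=r-1/x$. Exchanging alternatives $2$ and $3$ gives the second.
\end{proof}

The lemma is used as follows. Single out three alternatives $v,v',v''$, and call the others \emph{ordinary}. Fix all comparisons involving an ordinary alternative so that each ordinary row $i$ sums to $\lambda$ and has $a_{iv'}=a_{iv''}$. Put
\begin{equation}\label{eqrs}
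s=\lambda-1-\sum_{i\text{ ordinary}}a_{vi},\qquad r=\lambda-1-\sum_{i\text{ ordinary}}a_{v'i}.
\end{equation}
If $r,s\ge2$, then Lemma~\ref{LemTwin} completes these data to two level matrices with Perron eigenvalue $\lambda$. Their aggregate $\bC$ keeps the fixed comparisons, and has $c_{vv'}=c_{vv''}=\xi$ and $c_{v'v''}=1$.

\begin{proposition}\label{PropSimple}
For all $n\ge4$ and $\eps\ge0$, there are two level matrices with Perron eigenvalue $n+\eps$ whose aggregate $\bC$ satisfies
\[
\frac{w_v(\bC)}{w_j(\bC)}\le\frac1{1+\eps}+\frac{2\sqrt{1+n/(1+\eps)}}{\max\{n,(1+\eps)^{1/3}\}-1}\qquad\text{for all }j\ne v.
\]
In particular, $R_n^{(2)}(\lambda)\ge(1-o(1))(1+\eps)$ in regime \textup{(I)}.
\end{proposition}

\begin{proof}
Let $N=n-3$ and $\gamma=1+\eps$. For ordinary $i,j$, set $a_{ij}=a_{iv'}=a_{iv''}=1$ and $a_{iv}=\gamma$. Then \eqref{eqrs} gives $r=2+\eps$ and $s=r+N\eps/\gamma$, so
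\[
1\le\xi^2=1+\frac N\gamma\cdot\frac{\eps(2+\eps)}{(1+\eps)(3+\eps)}\le1+\frac n\gamma.
\]
By symmetry, we may take the weights of $\bC$ to be $1$ for the ordinary alternatives, $x$ for $v$, and $y$ for $v'$ and $v''$. With $\mu=\lambda_{\max}(\bC)\ge N+3$,
\[
(\mu-1)x=N/\gamma+2\xi y,\qquad(\mu-2)y=N+x/\xi.
\]
These equations imply $(N+1)y\le N+(N+2y)/(N+2)$, that is, $y\le1$. They also give $y\ge N/(\mu-2)$. Hence
\[
x\le\frac xy\le\frac1\gamma+\frac{2\xi}{\mu-1}.
\]
Finally, multiply the inequalities $\mu w_i\ge c_{ij}w_j$ around the cycle formed by an ordinary alternative, $v$ and $v'$. This gives $\mu^3\ge\gamma\xi\ge1+\eps$, and the bound follows. In regime (I), its second term is $o(1/(1+\eps))$.
\end{proof}

\begin{corollary}\label{CorLast}
Let $n\ge4$ and $m>1$. If inconsistency is unrestricted, there is a profile of two matrices with the following properties. Both decision-makers give an alternative $v$ exactly $m$ times the weight of each other alternative. In the aggregate, each other alternative has more than $m$ times the weight of $v$.
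\end{corollary}

\begin{proof}
For large $\eps$, the bound of Proposition~\ref{PropSimple} is below $1/m^2$. Apply row multiplication on $v$ by $m$ to both matrices.
\end{proof}

The second construction adds a cycle of three highly weighted alternatives. Its parameters make the inequalities of Lemma~\ref{LemThree} and Proposition~\ref{PropUpper} asymptotically tight.

\begin{proposition}\label{PropCycle}
Suppose that $n\to\infty$, $\eps^2\ge n$, and $\delta\in(0,\eps)$ is such that $\delta/\eps$ is bounded away from $0$ and $1$. Then
\[
R_n^{(2)}(\lambda)\ge(1-o(1))\left(F(\delta)+(\eps-\delta)\frac{n+\delta}{n+\sqrt{\eps\delta}}\right).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Parameters.}
Put $\mu=n+\delta$, $q=\mu/\lambda$ and $\kappa=n/\sqrt{\eps\delta}$. Then
\[
q\asymp1,\qquad1-q\asymp\eps/\lambda,\qquad\kappa\asymp n/\eps,\qquad1+\kappa\asymp\lambda/\eps.
\]
For $e=1,2,3$, define
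\[
L_e=\frac{\lambda(1-q^3)}{1+\sqrt q+q}\,q^{-(e-1)/2},\qquad
\frac1{u_e}=\frac{L_e+qL_{e+1}+q^2L_{e+2}}{\lambda(1-q^3)},
\]
where subscripts are read modulo $3$. Then $L_e\asymp\eps$, $u_1=1$, $q\le u_e\le1/q$, and $\lambda/u_e-\mu/u_{e+1}=L_e$. Let
\[
V=\sum_e\frac1{L_e}=\frac1{\lambda\psi(q)},\qquad\tau=\frac{n(1+\kappa)V}{\kappa\delta},\qquad t=\frac\tau{1+\tau}.
\]
We have $\tau\asymp\lambda/\eps^2=O(1)$, so $t\asymp\lambda/\eps^2$ and $1-t\asymp1$. Finally, put
\[
D_e=\frac{u_eL_e}{1-t}\asymp\eps,\qquad\sigma_e=\frac{\kappa D_e}{1+\kappa}\asymp\frac{n\eps}\lambda,\qquad g=\sqrt\eps,\qquad\alpha_e=\lambda-D_e-4g.
\]
These definitions imply
\begin{equation}\label{eqIdent}
\sum_e\frac{u_e}{D_e}=(1-t)V,\qquad n\sum_e\frac{u_e}{\sigma_e}=\delta t,\qquad\alpha_e=\frac{\mu u_e}{u_{e+1}}-tD_e-4g\asymp\lambda.
\end{equation}

\emph{Step 2: The matrices.}
The ordinary alternatives are three \emph{leaders} $e=1,2,3$ and $N=n-6$ \emph{followers}. For followers $j,j'$ and any ordinary $i$, set
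\[
a_{e,e+1}=\alpha_e,\qquad a_{ej}=\sigma_e/N,\qquad a_{jj'}=1,\qquad a_{iv'}=a_{iv''}=g.
\]
The entries $a_{ev}=\beta_e$ and $a_{jv}=\gamma$ are chosen to make the ordinary row sums exactly $\lambda$:
\[
\beta_e=\frac{D_e}{1+\kappa}+2g-1-\frac1{\alpha_{e-1}},\qquad\gamma=\eps+6-2g-\sum_e\frac N{\sigma_e}.
\]
For large $n$, we have $D_e/(1+\kappa)+g\le\beta_e\lesssim\eps$. By \eqref{eqIdent},
\[
\sum_en/\sigma_e=\delta t\,(1+O(1-q))=\delta t+O(1),
\]
so $\gamma\sim\eps-\delta t\asymp\eps$. All entries are therefore positive. Since $\beta_e,\gamma,g\to\infty$, \eqref{eqrs} gives $r\sim s\sim\lambda$. Lemma~\ref{LemTwin} provides two level matrices with Perron eigenvalue $\lambda$, and $\xi\to1$. Let $\bC$ be their aggregate.

\emph{Step 3: An approximate eigenvector.}
Put
\[
Y=\frac{Nt}\gamma+\sum_e\frac{u_e}{\beta_e},\qquad Z=Nt+\sum_eu_e.
\]
Then $Z\asymp(n\lambda+\eps^2)/\eps^2\asymp\lambda t$. Moreover, $Y\gtrsim Z/\eps$ and $Y\lesssim nt/\eps+(1+\kappa)/\eps\asymp\lambda t/\eps$, so $Y\asymp\lambda t/\eps$.

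Fix $\theta>0$. Define $z_e=u_e$ for leaders, $z_j=t$ for followers, and
\[
z_v=\frac{(1+\theta)Y}\mu\asymp\frac t\eps,\qquad z_{v'}=z_{v''}=\frac{2Z}{g\mu}\asymp\frac tg.
\]
Consider the row sums of $\bP=[p_{ij}]=[c_{ij}z_j/z_i]$. By \eqref{eqIdent}, the ordinary columns contribute $N+N\delta/n=\mu+o(\eps)$ to the row of a follower. To the row of leader $e$, they contribute
\[
\frac{\alpha_eu_{e+1}+\sigma_et}{u_e}+O(1)=\mu+\frac{tD_e}{u_e}\left(\frac\kappa{1+\kappa}-u_{e+1}\right)+O(g)=\mu+O(g),
\]
because $tD_e\asymp\lambda/\eps$ and both terms in the bracket are $1+O(\eps/\lambda)$. The other three columns add only $O((\eps z_v+gz_{v'})/t)=O(1)$ to any ordinary row. Row $v$ sums to $\mu/(1+\theta)+O(\eps/g)$, and rows $v'$ and $v''$ sum to $\mu/2+O(1)$.

Consequently, there is a positive $\eta=o(\eps)$ with the following properties for large $n$. Each ordinary row of $\bP$ sums to at least $\mu-\eta$ over the ordinary columns, and to at most $\mu+\eta$ over all columns. The other three row sums are smaller than $\mu-\eta$.

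\emph{Step 4: The exact eigenvector.}
Let $\mathbf x$ be the Perron vector of $\bP$, scaled to have largest coordinate $1$. The weights of $\bC$ are $x_iz_i$. The ordinary principal submatrix shows that $\lambda_{\max}(\bP)\ge\mu-\eta$. A row with $x_i=1$ has sum at least $\lambda_{\max}(\bP)$, so it is ordinary. Every ordinary row satisfies
\begin{equation}\label{eqProp}
\sum_jp_{ij}(1-x_j)\le\mu+\eta-(\mu-\eta)x_i\le2\eta+\mu(1-x_i).
\end{equation}
If $x_j=1$ for a follower $j$, then $p_{j1}=N/(\sigma_1t)\asymp\eps$ and \eqref{eqProp} give $1-x_1=o(1)$. If $x_e=1$ for a leader $e$, the same conclusion follows from at most two applications of \eqref{eqProp} along the cycle, whose entries in $\bP$ have order $\lambda$. Hence
\begin{equation}\label{eqRatio}
\frac{w_1(\bC)}{w_v(\bC)}\ge\frac{x_1}{z_v}=(1-o(1))\frac\mu{(1+\theta)Y}.
\end{equation}

\emph{Step 5: Evaluation.}
From $n^2=\kappa^2\eps\delta$ we get $nt=(1-t)\eps\kappa(1+\kappa)V$. Also, $\sum_eu_e/\beta_e\le(1+\kappa)(1-t)V$ by \eqref{eqIdent}. Thus
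\begin{align*}
Y&\le(1+o(1))(1-t)(1+\kappa)V\left(\frac{\eps\kappa}{\eps-\delta t}+1\right)\\
&\le(1+o(1))(1+\kappa)^2V\,\frac{\eps(1-t)}{\eps-\delta t}.
\end{align*}
Since $F(\delta)=\mu/((1+\kappa)^2V)$ and $(\eps-\delta t)/(1-t)=\eps+(\eps-\delta)\tau$, it follows that
\[
\frac\mu Y\ge(1-o(1))\left(F(\delta)+(\eps-\delta)\frac{F(\delta)\tau}\eps\right).
\]
Here $F(\delta)\tau/\eps=\mu/(n+\sqrt{\eps\delta})$. As $\theta>0$ was arbitrary, \eqref{eqRatio} proves the proposition.
\end{proof}

\subsection{The asymptotic value of the threshold}

\begin{theorem}\label{ThmMain}
Let $M_n(\lambda)$ be given by \eqref{eqF} and \eqref{eqM}. Then
\[
\lim_{n\to\infty}\;\sup_{\lambda\ge n}\left|\frac{R_n(\lambda)}{M_n(\lambda)}-1\right|=0.
\]
The same holds with $R_n^{(2)}$ in place of $R_n$.
\end{theorem}

\begin{proof}
It suffices to show that any sequence of pairs $(n,\lambda)$ with $n\to\infty$ has a subsequence along which $R_n^{(2)}(\lambda)\sim R_n(\lambda)\sim M_n(\lambda)$. We may assume regime (I) or (II).

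The threshold is finite by Proposition~\ref{PropExplicit}. Applying Proposition~\ref{PropUpper} to aggregates with $\rho\ge(1-1/n)R_n(\lambda)$ gives
\[
R_n^{(2)}(\lambda)\le R_n(\lambda)\le(1+o(1))M_n(\lambda).
\]

For the lower bound in regime (II), apply Proposition~\ref{PropCycle} with a maximiser $\delta$ of $F$. By Lemma~\ref{LemM}, this choice is allowed and $F(\delta)\sim M_n(\lambda)$.

In regime (I), we may assume that $\eps^2/(3n)$ tends to some $a\in[0,\infty]$. If $a\le1$, then $M_n(\lambda)\sim1+\eps$ by \eqref{eqPhase}, and Proposition~\ref{PropSimple} applies. If $a>1$, choose $\delta=(\eps^2-3n)/(2\eps)$, so that $\delta/\eps\to(1-1/a)/2\in(0,1/2]$. Proposition~\ref{PropCycle} gives
\[
R_n^{(2)}(\lambda)\ge(1-o(1))\big(F(\delta)+\eps-\delta\big),
\]
and the right-hand side is asymptotic to $M_n(\lambda)$ by Lemma~\ref{LemM}.
\end{proof}

\begin{corollary}\label{CorMain}
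As $n\to\infty$, the smallest margin with which the Eigenvector Method satisfies group-coherence for choice, or aggregation invariance, is asymptotic to
\begin{enumerate}
\item[(a)] $1+\eps$ if $\eps\le\sqrt{3n}$;
\item[(b)] $(\eps^2+3n)^2/(12n\eps)$ if $\eps>\sqrt{3n}$ and $\eps=o(n)$;
\item[(c)] $\Phi(c)\,n^2$ if the decision-makers are required to have $CI\le c$ for a fixed $c>0$, where
\[
\Phi(c)=\max_{0\le d\le c}\,(1+c)(1+d)\,\psi\!\left(\frac{1+d}{1+c}\right)\frac{cd}{(1+\sqrt{cd})^2}>0.
\]
\end{enumerate}
The same asymptotics hold if only groups of two decision-makers are considered.
\end{corollary}

\begin{proof}
Combine Proposition~\ref{PropEquiv}, Theorem~\ref{ThmMain} and Lemma~\ref{LemM}. In (c), substitute $\eps=c(n-1)$ and $\delta=d(n-1)$. Then $F(\delta)/n^2$ converges uniformly in $d\in[0,c]$ to the expression being maximised.
\end{proof}

\section{Conclusions}

The violation of group-coherence for choice is not limited to near ties. With unrestricted inconsistency, no unanimous margin protects an alternative from finishing last, even among four alternatives. A bound on Saaty's index does provide a safe margin, but for a fixed positive bound this margin grows quadratically with the number of alternatives. Pairing a matrix with its transpose is optimal to first order near consistency. For many alternatives, it is asymptotically optimal to take two decision-makers who disagree on at most three comparisons.

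The formulas are asymptotic, and the exact value of $R_n(\lambda)$ for given $n$ and $\lambda>n$ remains unknown. Furthermore, the profiles producing arbitrarily large reversals use comparisons outside Saaty's scale from $1/9$ to $9$. Determining the threshold on a bounded scale is an open problem.

\end{document}
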